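# Limits of Scalable Subsampling for Deep Neural Networks: A Bias That Grows with the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subagging is expected to improve a large deep neural network (DNN) by averaging away its variance, on the premise that a large network has little bias. Wu and Politis (2024) assume this premise and derive a faster convergence rate from it. We show that the premise fails within their model. Take any sufficiently deep, polynomially wide, fully connected ReLU architecture whose pseudo-dimension, of order $D$, is at most a small multiple of the subsample size $b$. Then every least-squares or near least-squares fit has worst-case *squared bias* at least of order $D/b$, the term that is usually read as variance. In our example the response is Bernoulli and independent of the covariates, and the network predicts twice the true value on average over a set of probability at least $D/b$. For the architecture of Wu and Politis, we deduce that (a) one fixed distribution violates their bias assumptions for every choice of minimizer; (b) the worst-case error of subagging is exactly of order $b^{-\xi/(\xi+d)}\log^5 b$, however many networks are averaged; and (c) the associated pivot and quantile confidence intervals have worst-case coverage tending to zero.

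## 1 Introduction

Training a deep neural network (DNN) on a very large sample is expensive. An attractive alternative is to train many networks on subsamples and average them, which is known as *subagging* (Bühlmann and Yu, 2002). For classical smoothers, this need not cost any accuracy. Each fit is undersmoothed so that its bias is small, and averaging removes the excess variance; see Zhang et al. (2015) and Politis (2021).

Wu and Politis (2024), hereafter WP, brought this idea to the estimation of a $\xi$-smooth regression function $f$ of $d$ variables. Building on Farrell et al. (2021), they fit to $b$ observations a least-squares network $\widehat f_b$ of width and depth

$$H=\Theta\big(b^{\frac{d}{2(\xi+d)}}\log b\big),\qquad L=\Theta(\log b). \tag{1}$$

This is the architecture used in the proof of their Theorem 4.1, which bounds the squared error by $O(b^{-\xi/(\xi+d)}\log^6 b)$. They point out that no theory relates the bias of a DNN to its width and depth, and they make two assumptions instead:

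- A4: $\mathbb E\widehat f_b(x)-f(x)=O(b^{-\Lambda/2})$ uniformly in $x$, for some $\Lambda>0$.
- A5: $\Lambda>\xi/(\xi+d)$.

Under these, their Theorem 4.2 gives the subagging estimator based on $n$ observations the faster rate $n^{-\Lambda/(\Lambda+d/(\xi+d))}$, up to logarithms. If the bias were as small as the approximation error, one could take $\Lambda=2\xi/(\xi+d)$, and this would be the minimax rate $n^{-2\xi/(2\xi+d)}$. How much of this improvement is actually available?

We prove that, in the worst case, none of it is. With $D=H^2L^2\log b$, the usual risk bound for $\widehat f_b$ is a squared approximation error plus $D/b$. We construct a distribution with a constant regression function for which the squared bias alone is of order $D/b$. The distribution does not depend on how the minimizer is selected. Thus, beyond the size that is optimal for a single network, enlarging the network *increases* its worst-case bias.

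Several earlier results are related. Smaller fully connected networks attain the minimax rate without averaging; see Kohler and Langer (2021) and, for rates free of logarithms, Nagler (2026). Recent inference methods for network ensembles still impose conditions to control the bias (Ghosal et al., 2026; Li, 2026). Averaging is known to fail in the worst case for a one-dimensional convex optimization problem (Shamir et al., 2014) and for isotonic regression (Banerjee et al., 2019).

The closest work concerns lower bounds for least squares. Kur and Rakhlin (2021) show that, over a convex class, the error can be large even when the truth is simple. Kur et al. (2023) show that, for convex classes, any excess over the minimax rate of the fitted class must come from bias. For networks, Fan et al. (2024) bound the total error of approximate minimizers from below, and Mücke and Steinwart (2019) exhibit badly behaved interpolating minimizers. These results do not decide A5, because network classes are not convex and a large total error is harmless to subagging if it is variance. To our knowledge, ours is the first lower bound on the bias of a least-squares network that increases with its size.

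Sections 2 and 3 define the estimators. Section 4 states the bias bound and its consequences for rates and confidence intervals. Section 5 concludes, and all proofs are in Appendix A.

As for notation, $\|g\|=\mathbb E[g(X)^2]^{1/2}$ is the $L_2(X)$ norm, $\|g\|_\infty$ is the supremum over $[-1,1]^d$, and $|v|_2$ is the Euclidean norm. The average of $g$ over a set $U$ is $\langle g\rangle_U=\mathbb E[g(X)\mid X\in U]$. In $\|g\|$ and $\langle g\rangle_U$, the function $g$ is held fixed. We write $\mathbb E_b$ for the average over a subsample and $\Theta$ for exact order.

## 2 Fully connected networks and the regression model

Let $\sigma(u)=\max(u,0)$. A network of width $H$ and depth $L$ has $L$ hidden layers of $H$ neurons. Each neuron applies $\sigma$ to an affine function of the previous layer, and the output is an affine function of the last hidden layer. The number $W$ of parameters is at most $(d+4)H^2L$.

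Fix $M\ge1$. As in WP, the weights are unrestricted, and $\mathcal F$ is the class of all such networks $g$ with $\|g\|_\infty\le 2M$.

The observations are i.i.d. copies of $(X,Y)$, where $Y=f(X)+\epsilon$ and $\epsilon$ is centered and independent of $X$. We call the law of $X$ the *design*. Let $\mathcal P$ be the set of such models that meet the first two assumptions of WP:

- A1: $X\in[-1,1]^d$ has a continuous distribution function, and $|Y|\le M$.
- A2: $f$ has Hölder norm of order $\xi$ at most one.

Their third assumption, A3, asks that the sample size exceed the pseudo-dimension of the network class and a constant depending on $M$.

## 3 Scalable subagging

Take $q\ge1$ subsamples of size $b$ from $n$ observations, apply the same training rule to each, and put

$$\overline f=\frac1q\sum_{j=1}^q\widehat f_{b,j}.$$

Scalable subsampling (Politis, 2021) uses blocks of consecutive observations with $b=\lfloor n^\beta\rfloor$, $0<\beta<1$. Unless stated otherwise, we allow any subsamples chosen independently of the data, with any overlap. Since $\mathbb E\overline f=\mathbb E\widehat f_b$, Jensen's inequality gives

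$$\|\mathbb E\widehat f_b-f\|^2\ \le\ \mathbb E\|\overline f-f\|^2\ \le\ \mathbb E\|\widehat f_b-f\|^2. \tag{2}$$

Subagging can improve the rate only if the two ends of (2) have different orders. The following standard example shows that this is possible on $\mathcal P$, even though $\mathcal P$ contains very irregular designs.

**Example 3.1 (Nearest neighbor estimation).** Let $\xi\le1$ and $d\ge3$, and use the nearest neighbor rule on $q=\lfloor n/b\rfloor$ disjoint subsamples. For every design, the expected squared distance to the nearest neighbor is $O(b^{-2/d})$ (Györfi et al., 2002, Lemma 6.4). Hence the squared bias is $O(b^{-2\xi/d})$, while the variance of the average is at most $M^2/q$. With $\beta=d/(2\xi+d)$, subagging attains the minimax rate $n^{-2\xi/(2\xi+d)}$ uniformly over $\mathcal P$; compare Biau et al. (2010).

## 4 Bias and inference with DNN

Fix $\gamma\in(0,1/2)$ and recall that $D=H^2L^2\log b$. The positive constants $c$, $C$ and $C_0$ depend only on $d,M,\xi,\gamma$, unless stated otherwise, and $C_0$ is sufficiently large. We work under two conditions:

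- C1 (architecture): $H\ge b^\gamma$, $L\ge C_0$ and $1\le D\le b/C_0$.
- C2 (training): $\widehat f_b\in\mathcal F$ is a measurable, possibly randomized, function of the subsample, and
$$\mathbb E_b(\widehat f_b(X)-Y)^2\le\inf_{g\in\mathcal F}\mathbb E_b(g(X)-Y)^2+\frac{D}{C_0\,b}.$$

Under C1, the pseudo-dimension of the architecture is $\Theta(D)$ (Bartlett et al., 2019). So the last part of C1 is A3 with a constant factor to spare. Architecture (1) satisfies C1 for large $b$, with $\gamma=d/(2(\xi+d))$. Condition C2 covers every exact minimizer, however ties are broken.

### 4.1 A bias that grows with the network

Our main result concerns data that contain no signal.

**Theorem 4.1.** *There is a constant $p\in(0,1/2)$ with the following property. For every $(H,L,b)$ satisfying C1, there are a design with a Lebesgue density and a set $U$ with $\mathbb P(X\in U)\ge D/b$ such that, if $Y$ is Bernoulli$(p)$ and independent of $X$, every training rule satisfying C2 has*

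$$\mathbb E\,\big|\langle\widehat f_b\rangle_U-2p\big|\le \frac{p}{100}. \tag{3}$$

*Here $f\equiv p$. Consequently, for any number of subsamples,*

$$\|\mathbb E\widehat f_b-f\|^2\ge\frac{p^2}{2}\,\frac Db,\qquad \mathbb P\Big(\|\overline f-f\|^2\ge\frac{p^2}{4}\,\frac Db\Big)\ge0.98. \tag{4}$$

**Remark 4.1 (Where the bias comes from).** The design contains $N$ tiny cubes. Some are *light* and receive few observations. The others are *heavy* and receive many. The two types are interleaved in a random pattern, and $N$ is chosen so that $pN\ll D\ll N$.

Since $pN\ll D$, the network can memorize the rare light cubes in which a one was observed, and least squares forces it to do so. On the other light cubes it would prefer to predict zero. Since $D\ll N$, however, it cannot tell these cubes from the heavy ones, where it must predict about $p$. It therefore fits the upward errors and ignores the downward errors. The memorized cubes change from one subsample to the next, but the direction of the error does not.

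The design in Theorem 4.1 depends on $b$, whereas A4 and A5 concern a fixed distribution. When the depth grows, one distribution suffices.

**Theorem 4.2.** *Let $H$ and $L$ depend on $b$ so that $H\ge b^\gamma$ for large $b$, $L\to\infty$ and $D/b\to0$. There is a single design, with a continuous distribution function, for which the conclusions of Theorem 4.1 hold for infinitely many $b$. The set $U$ depends on $b$, but $p$ does not.*

**Remark 4.2 (Assumptions A4 and A5).** Apply Theorem 4.2 to architecture (1). Then A1–A3 hold, the errors are i.i.d., and $f$ is constant. By (3), the largest bias over the support of $X$ does not tend to zero. So A4 fails for every $\Lambda>0$.

Weakening A4 to a bound in $L_2(X)$ does not help. By (4), the squared bias is at least $c\,b^{-\xi/(\xi+d)}\log^5b$ infinitely often, which excludes every $\Lambda$ allowed by A5. The improved rate also fails. For any $\beta<1$ and infinitely many $n$, subagging is worse by a power of $n$ than one network with architecture (1) sized for, and trained on, the whole sample.

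### 4.2 Exact order of the subagging error

Let $\mathcal E=\sup_f\inf_{g\in\mathcal F}\|g-f\|_\infty$, where $f$ ranges over the functions satisfying A2.

**Theorem 4.3.** *Under C1 and C2, for any number of subsamples,*

$$c\Big(\frac Db+D^{-2\xi/d}\Big)\le\sup_{\mathcal P}\|\mathbb E\widehat f_b-f\|^2\le\sup_{\mathcal P}\mathbb E\|\overline f-f\|^2\le\sup_{\mathcal P}\mathbb E\|\widehat f_b-f\|^2\le C\Big(\frac Db+\mathcal E^2\Big).$$

*For architecture (1), all three suprema are $\Theta\big(b^{-\xi/(\xi+d)}\log^5b\big)$.*

The upper bound is a standard oracle inequality, included to show that the bias bound is sharp. It is known that $\mathcal E\le C(HL)^{-2\xi/d}$ for all $\xi$ (Yang, 2024, Theorem 2.1), and that $\mathcal E\le CD^{-\xi/d}$ for $\xi\le1$ (Shen et al., 2022, Corollary 1.2). One further layer clips these approximants so that they lie in $\mathcal F$. The two ends of Theorem 4.3 therefore agree up to a constant whenever $\xi\le1$ or $HL\ge b^{d/(2(2\xi+d))}$, and up to a power of $\log b$ otherwise.

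**Remark 4.3.** The lower bound is always at least $c\,b^{-2\xi/(2\xi+d)}$. Thus no architecture satisfying C1 lets subagging beat the minimax rate for a *single* subsample, in contrast with Example 3.1. That floor alone would still be compatible with A5, because $2\xi/(2\xi+d)>\xi/(\xi+d)$. It is the term $D/b$, polynomially larger for architecture (1), that rules A5 out.

### 4.3 Confidence intervals

WP build pivot intervals around $\overline f(x)$. They also consider a quantile interval, whose endpoints are empirical quantiles of $\widehat f_{b,1}(x),\dots,\widehat f_{b,q}(x)$ and which is the most conservative interval in their simulations. Both types can fail.

**Theorem 4.4.** *Assume C1 and C2, and let the $q$ networks be trained independently on disjoint subsamples.*

*(i) In the model of Theorem 4.1, and in that of Theorem 4.2 for its infinitely many $b$, there is a set of design probability at least $cD/b$ at each point $x$ of which*
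$$\mathbb P\big(|\overline f(x)-f(x)|\le p/4\big)\le C/q.$$

*(ii) Fix $\tau\in(0,1/2)$ and let all constants depend also on $\tau$. There are a constant $p'>0$ and a design with a density such that, if $Y$ is Bernoulli$(p')$ and independent of $X$, the following holds at each point $x$ of a set of design probability at least $cD/b$. With probability at least $1-C/q$, fewer than $\tau q$ of the values $\widehat f_{b,j}(x)$ exceed $f(x)/2$.*

The intervals PCI-1, PCI-2 and PCI-3 of WP are centered at $\overline f(x)$. Since the networks and responses are bounded, their half-lengths are $O(n^{-(1-\beta)/2})$. By part (i), their coverage on the stated set is $O(1/q)$ for large $n$. The same holds for any interval contained in $\overline f(x)\pm p/4$. By part (ii) with $\tau=\delta/4$, the quantile interval of nominal level $1-\delta$ has coverage $O(1/q)$ on the set in that part.

**Remark 4.4 (Robust aggregation).** Replacing the mean by a trimmed mean or the median does not remove the term $D/b$. Take $\tau=p/(100M)$. Trimming a fraction less than $\tau$ from each end changes $\overline f$ by at most $8M\tau<p/10$, so (3) still gives a mean squared error of at least $cD/b$. If a fraction at least $\tau$ is trimmed, part (ii) gives the same bound for large $q$.

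## 5 Conclusions

For the large, under-parameterized networks that subagging is meant to improve, the worst-case squared bias of least squares has the same order as its whole error. The rate improvement of WP therefore cannot be obtained from A1–A3 by any choice of minimizer, subsample size or overlap. Their conditional theorem is not contradicted, but A4 and A5 are substantial restrictions, even for constant regression functions.

Our results have limits. They concern near-global minimizers, and a gradient method need not find one. The constants are not of practical size, and the set on which the intervals fail is small when $D\ll b$. The errors are skewed and the designs are irregular; the fixed design of Theorem 4.2 is continuous but singular. We do not settle whether A5 holds for a uniform design or for symmetric errors.

## Appendix A: Proofs

Each construction below has a large integer parameter $k$, and we set $p=2^{-k}$. Within a construction, the constants $c$ and $C$ do not depend on $k$. We fix $k$ first and $C_0$ afterwards, so "for $C_0$ large" allows dependence on $k$. Under C1, the numbers $b,H,L,D$ all tend to infinity with $C_0$, and

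$$H,L\le b,\qquad W\log b\le CD/L\le CD/C_0. \tag{5}$$

We begin with five lemmas. The first uses the counting method of Bartlett et al. (2019).

**Lemma A.1.** *Assume C1.*

*(i) For any $m\le b^4$ points $x_i\in[-1,1]^d$, there are at most $e^{CD}$ vectors $(\lfloor b\,g(x_i)\rfloor)_{i\le m}$ with $g\in\mathcal F$.*

*(ii) For any design, $\mathcal F$ has a $2/b$-net in $L_2(X)$ with at most $e^{CD}$ elements.*

*Proof.* If $u\ge W$, then $u$ polynomials $P_i$ of degree at most $L+1$ in $W$ variables produce at most $2(2eu(L+1)/W)^W$ patterns $(\mathbf 1\{P_i>0\})_{i\le u}$ (Anthony and Bartlett, 1999, Theorem 8.3). If $u<W$, there are at most $2^W$ patterns. In both cases there are at most $(CuL)^W$.

Once the on/off states of the first $l-1$ layers are fixed at all $m$ points, the $mH$ inputs to layer $l$ are polynomials of degree at most $l$ in the parameters. Apply the bound to each hidden layer in turn. Then apply it to the comparisons of the $m$ outputs with the multiples of $1/b$ in $[-2M,2M]$. This gives at most $(CmHL)^{WL}(CmbL)^W\le e^{CD}$ vectors, proving (i).

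Let $T=\lfloor e^{CD}\rfloor+1$, with the constant from (i). Suppose that $T$ networks are pairwise more than $2/b$ apart. Each pair then differs by more than $1/b$ on a set of probability at least $3/(4Mb)^2$. Draw $b^4$ points from the design. The probability that they miss one of these sets is at most $T^2\exp(-3b^2/(16M^2))<1$. So some choice of points yields $T$ distinct vectors, contradicting (i). A maximal separated set is therefore the required net. ∎

The next lemma is a dimension count, in the spirit of the result of Sontag (1997) on points in general position. All cubes are closed, axis-parallel and have nonempty interior.

**Lemma A.2.** *Let $O_1,\dots,O_N\subset[-1,1]^d$ be nonempty open sets, let $0<\eta\le1$, and fix finitely many architectures. There are cubes $Q_j\subset O_j$ such that, for each of these architectures, every $g\in\mathcal F$ has oscillation at most $\eta$ on all but at most $W$ of the cubes.*

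*Proof.* Fix one architecture and write $g_\theta$ for the network with parameter $\theta\in\mathbb R^W$. Let $\Sigma_\theta$ be the set of points that have no neighborhood on which $g_\theta$ is affine. It lies in finitely many hyperplanes. By the Tarski–Seidenberg theorem, the set

$$\{(\theta,x_0,\dots,x_W):x_0,\dots,x_W\in\Sigma_\theta\}$$

is semialgebraic. Its fibers over $\theta$ have dimension at most $(W+1)(d-1)$, so its dimension is at most $W+(W+1)(d-1)=(W+1)d-1$. Projection and closure do not increase the dimension of a semialgebraic set; for these facts see van den Dries (1998, Chapter 4). Hence the closure $Z$ of its projection to $(\mathbb R^d)^{W+1}$ is Lebesgue null.

Choose points $x_j\in O_j$ so that no $(W+1)$-tuple with distinct indices lies in $Z$. Almost every choice works for all the architectures at once. Take cubes centered at these points, so small that the product of any $W+1$ of them misses $Z$. Then each $\Sigma_\theta$ meets at most $W$ cubes, and $g_\theta$ is affine on each of the others. Finally, shrink the cubes about their centers by the factor $\eta/(4M)$. An affine function bounded by $2M$ on an original cube has oscillation at most $\eta$ on the shrunken cube. ∎

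For a set $\mathcal I$ of observations with Bernoulli$(p)$ responses, define its *gain* by

$$G(\mathcal I)=\sup_{g\in\mathcal F}\sum_{i\in\mathcal I}\big\{(p-Y_i)^2-(g(X_i)-Y_i)^2\big\}.$$

The gain is subadditive over disjoint sets, and $0\le G(\mathcal I)\le|\mathcal I|$. We next construct continuous designs on which the gain is much smaller than $D$. Call a cube *rough* for $g$ if the oscillation of $g$ on it exceeds $1/b$.

**Lemma A.3.** *Every nonempty open subset of $[-1,1]^d$ carries a probability measure $\nu$ with atomless marginals and the following property. For every $(H,L,b)$ satisfying C1, a sample of at most $b$ observations with design $\nu$ and independent Bernoulli$(p)$ responses has expected gain at most $CW\log b$. For one given $b$, the measure can be taken to have a density.*

*Proof.* We build a binary tree of cubes, starting from any cube in the open set. Generation $i$ has $2^i$ cubes. The two children of a cube lie inside it, in opposite open orthants about its center. We choose generation $i$ by Lemma A.2, with $\eta=2^{-i/\gamma}$ and all architectures having $W<2^i$.

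Let $\nu$ give mass $2^{-i}$ to each cube of generation $i$, for all $i$. The cubes of one generation have disjoint projections on each axis, so the marginals of $\nu$ are atomless. Below we use only the masses of generation $J=\lceil3\log_2b\rceil$. For a given $b$, we may therefore replace $\nu$ by the equal mixture of the uniform laws on those cubes.

Fix $g\in\mathcal F$. Every generation has at most $W$ rough cubes. This is trivial if $2^i\le W$, and otherwise follows from $2^{-i/\gamma}\le H^{-1/\gamma}\le1/b$. The parent of a rough cube is rough. So the rough cubes of generations below $J$ form a rooted subtree, possibly empty, with at most $WJ$ nodes. There are at most $4^{WJ}$ such subtrees. The maximal cubes outside the subtree partition the support into at most $WJ+1$ cells. Each cell either is not rough or belongs to generation $J$.

Two observations share a cube of generation $J$ with probability at most $b^22^{-J}\le1/b$. This event contributes at most one to the expected gain. Outside it, $g$ is within $1/b$ of a constant on the observations in each cell. Hence

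$$G\le C+\max_\Pi|\Pi\epsilon|_2^2.$$

Here $\epsilon=(Y_i-p)_i$, and $\Pi$ ranges over the orthogonal projections onto cellwise constant vectors, one for each subtree.

Condition on the covariates and let $\zeta$ be an independent standard Gaussian vector. By Hoeffding's lemma,

$$\mathbb E e^{|\Pi\epsilon|_2^2}=\mathbb E e^{\sqrt2\,\zeta^\top\Pi\epsilon}\le\mathbb E e^{|\Pi\zeta|_2^2/4}\le2^{(WJ+1)/2}.$$

Jensen's inequality now gives $\mathbb E\max_\Pi|\Pi\epsilon|_2^2\le\log(4^{WJ}2^{(WJ+1)/2})\le CW\log b$. ∎

On regularly spaced points, by contrast, a network can store of order $D$ bits. We use this to store compressible tables. Related encodings of sparse vectors appear in Siegel (2023) and Yang (2024).

**Lemma A.4.** *Fix $\ell,r\ge1$ and a set of at most $2^r$ vectors in $[0,2]^\ell$, called words. There is $c_1\in(0,1]$, depending only on $\gamma$, such that the following holds under C1 when $C_0$ is large in terms of $\ell$ and $r$. Put*
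$$R=\lfloor c_1D/r^2\rfloor,\qquad N=\ell R.$$
*For every concatenation $(a_0,\dots,a_{N-1})$ of $R$ words and every affine function $t=t(x)$, some $g\in\mathcal F$ equals $a_j$ where $|t-j|\le1/4$, for each $j$, and equals $p$ where $t\notin(-1,N)$.*

*Proof.* We use Corollary 1.2 of Shen et al. (2022) in dimension one. It implies that an $R$-Lipschitz function on $[0,1]$ can be approximated uniformly within $CR/(H'^2L'^2\log H')$ by a network of any width $H'\ge243$ and depth $L'\ge31$.

Apply this to the linear interpolant of $R$ bits, with $H'=\lfloor H/(2r)\rfloor$ and $L'=\lfloor L/2\rfloor$. Since $\log H'\ge(\gamma/2)\log b$, the error is at most $1/4$ when $c_1$ is small. One more layer, $y\mapsto\sigma(2y-\frac12)-\sigma(2y-\frac32)$, makes the bits exact. Label the words by integers in $[0,2^r)$. Running $r$ such networks in parallel, we can map each $m\in\{0,\dots,R-1\}$ to the label $e_m$ of the $m$-th word.

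Suppose that $|t-j|\le1/4$. The number $y=(t+\frac12)/\ell$ has integer part $m=\lfloor j/\ell\rfloor$ and fractional part at most $1-1/(4\ell)$. Since $m<b$, it has at most $\lceil2/\gamma\rceil$ digits in base $\lfloor H/4\rfloor$. Each leading digit is a staircase function of the current remainder. One layer of at most $H/2$ neurons computes it exactly, with the ramps placed in the gaps just below the integers. Subtracting the digits in turn gives $m$ in $\lceil2/\gamma\rceil$ layers.

Next, $z=t-\ell m+\ell e_m$ is within $1/4$ of an integer in $[0,\ell2^r)$ that determines both the word and the position in it. So $a_j=\phi(z)$ for a continuous piecewise linear $\phi:\mathbb R\to[0,2]$ with at most $2\ell2^r$ knots. This takes one layer. Finally, put $u=4\sigma(-t-\frac12)+4\sigma(t-N+\frac12)$ and output

$$p+\sigma(\phi(z)-p-u)-\sigma(p-\phi(z)-u).$$

The output always lies in $[0,2]$ and takes the required values. Carrying intermediate numbers by $y=\sigma(y)-\sigma(-y)$, the construction has width at most $H$ and depth at most $L/2+\lceil2/\gamma\rceil+3\le L$. It can be padded to exactly this architecture. ∎

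**The designs.** Fix a set of words and a number $K\ge3k$, both depending only on $k$, and let $N$ be as in Lemma A.4. Given an open interval $I\subset(-1,0)$, let $t$ be the increasing affine function of the first coordinate that maps $I$ onto $(-1,N)$. By Lemma A.2, choose cubes

$$Q_j\subset\{|t-j|<1/4\},\qquad 0\le j<N,$$

with centers $x_j$, such that every $g\in\mathcal F$ has at most $W$ rough cubes among them. Call a design *adapted* if:

- it gives each $Q_j$ mass $\lambda_j/b$, where $3k\le\lambda_j\le K$;
- all its remaining mass lies on points whose first coordinate is outside $I$;
- in a sample of size $b$, the observations outside the cubes have expected gain at most $D/\sqrt{C_0}$.

For $C_0$ large, C1 and (5) give

$$KN\le b/2,\qquad W\le p^3N,\qquad 1/b\le p^3. \tag{6}$$

Any such masses $\lambda_j/b$ extend to an adapted design with a density. Use the uniform law on each $Q_j$, and spread the remaining mass according to the density from Lemma A.3 inside $(0,1)^d$. The gain condition follows from (5).

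Let $n_j$ be the number of observations in $Q_j$ and $\bar Y_j$ their mean response, with $\bar Y_j=0$ if $n_j=0$. Then $\mathbb P(n_j=0)\le e^{-3k}\le p^3$. Write $\widetilde f_j=\lfloor b\widehat f_b(x_j)\rfloor/b$.

**Lemma A.5.** *Assume C1 and C2 with $C_0$ large. Let the design be adapted, and let $Y$ be Bernoulli$(p)$ and independent of $X$. For any concatenation $a$ of $R$ words, which may depend on the data,*

$$\mathbb E\sum_jn_j(\widetilde f_j-\bar Y_j)^2\le\mathbb E\sum_jn_j(a_j-\bar Y_j)^2+p^3N.$$

*Proof.* Let $g$ be the network that Lemma A.4 gives for $a$. By C2, the residual sum of squares of $\widehat f_b$ exceeds that of $g$ by at most $D/C_0$. At the observations outside the cubes $g=p$, so the advantage of $\widehat f_b$ there is at most their gain.

Inside the cubes, replace $\widehat f_b$ by $\widetilde f_j$ on $Q_j$. This moves its values by at most $2/b$ on cubes that are not rough. So it changes the residual sum of squares by at most $C+C\sum_{\text{rough}}n_j$. By the Cauchy–Schwarz inequality,

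$$\mathbb E\sum_{\text{rough}}n_j\le\Big(W\sum_j\mathbb En_j^2\Big)^{1/2}\le K\sqrt{2WN}.$$

Subtracting the within-cube sum of squares from both sides gives the claimed inequality, with remainder $D/C_0+D/\sqrt{C_0}+C+CK\sqrt{WN}$. Since $N\ge c_1D/(2r^2)$, (5) shows that this is at most $p^3N$ for $C_0$ large. ∎

**Proof of Theorem 4.1.** Set

$$\lambda=3k,\qquad K=p^{-4},\qquad \ell=\lfloor1/(2\lambda p)\rfloor .$$

The words are the vectors in $\{p,2p,\dots,1+p\}^\ell$ with at most $k$ entries different from $p$. There are at most $(1+\ell/p)^k\le2^{2k^2}$ of them, so we take $r=2k^2$. The definition of $N$ then gives

$$D\le Ck^5pN. \tag{7}$$

*Step 1: a pattern that no network can follow.* Let $V\subset\mathbb R^N$ consist of all vectors $(\lfloor b\,g(x_j)\rfloor/b-a_j)_j$, where $g\in\mathcal F$ and $a$ is a concatenation of $R$ words. By Lemma A.1, $\log|V|\le CD+rR\le CD$. For uniformly random signs $s\in\{-1,1\}^N$ and any $v\in V$, Hoeffding's inequality gives

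$$\mathbb P\big(|s^\top v|>|v|_2\sqrt{2\log(4|V|)}\big)\le 1/(2|V|).$$

We can therefore fix $s$ such that

$$|s^\top v|\le C\sqrt D\,|v|_2\quad\text{for all }v\in V. \tag{8}$$

Let $\mathcal J_\pm=\{j:s_j=\pm1\}$. Replacing $s$ by $-s$ if necessary, assume $|\mathcal J_+|\ge N/2$. Call the cubes in $\mathcal J_+$ *light* and give them $\lambda_j=\lambda$. Call the others *heavy* and give them $\lambda_j=K$. Take any adapted design with these masses, and let $U$ be the union of the light cubes. None of these choices depends on the training rule. By (7), $\mathbb P(X\in U)\ge\lambda N/(2b)\ge D/b$ for large $k$.

*Step 2: a biased table that fits the light cubes.* Split the indices into $R$ consecutive groups of length $\ell$. Call a group *good* if its light cubes contain at most $k$ responses equal to one, and *bad* otherwise. Define

$$a_j=\begin{cases}p+p\lfloor\bar Y_j/p\rfloor,&\text{if $j$ is light and its group is good,}\\ p,&\text{otherwise.}\end{cases}$$

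This is a concatenation of words.

The number $T$ of ones in the light cubes of a group is binomial, with mean $\mu\le\ell\lambda p\le1/2$. Hence

$$\mathbb E[T\,\mathbf 1\{T>k\}]\le\mathbb E[T(T-1)\cdots(T-k)]\le\mu^{k+1}\le\ell\lambda p^2.$$

So the total number $B$ of ones in light cubes of bad groups satisfies $\mathbb EB\le\lambda p^2N$.

For a light cube in a good group, $|a_j-\bar Y_j|\le p$. For a light cube in a bad group, $(a_j-\bar Y_j)^2\le p^2+\bar Y_j$. Therefore

$$\mathbb E\sum_{\mathcal J_+}n_j(a_j-\bar Y_j)^2\le\lambda p^2N+\mathbb EB\le2\lambda p^2N. \tag{9}$$

Similarly, for light cubes, $|a_j-p-\bar Y_j|$ is at most $p\,\mathbf 1\{\bar Y_j>0\}$ in a good group and at most $n_j\bar Y_j$ in a bad group. Since $\mathbb P(\bar Y_j>0)\le\lambda p$, its sum over $\mathcal J_+$ has expectation at most $2\lambda p^2N$.

Given the covariates, the $\bar Y_j$ are independent, have variance at most $p$, and have mean $p$ unless $n_j=0$. Thus $\mathbb E|\sum_{\mathcal J_+}(\bar Y_j-p)|\le\sqrt{pN}+p^4N$. As $N\ge p^{-3}$ by (6), we obtain

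$$\mathbb E\Big|\sum_{\mathcal J_+}(a_j-2p)\Big|\le Ckp^2N. \tag{10}$$

*Step 3: little can be gained on the heavy cubes.* Put $S_j=n_j(\bar Y_j-p)$ and $\psi_j(u)=2uS_j-n_ju^2/2$. We claim that

$$\mathbb E\max_{v\in V}\sum_{\mathcal J_-}\psi_j(v_j)\le8p\log|V|+192p^2N. \tag{11}$$

For $v\in V$, let $w$ be $v$ with each coordinate clipped to $[-p,p]$. For $|u|\le1$ we have $\mathbb Ee^{u(Y-p)}\le\exp(p(e^u-1-u))\le e^{pu^2}$. Taking $u=w_j/(4p)$ shows that, given the covariates,

$$\mathbb E\exp\Big(\frac1{8p}\sum_{\mathcal J_-}\psi_j(w_j)\Big)\le1.$$

By Jensen's inequality, the maximum of these sums over $V$ has expectation at most $8p\log|V|$.

It remains to undo the clipping. If $n_j=0$, then $\psi_j=0$. Otherwise $\psi_j$ is a concave quadratic with maximum at $2S_j/n_j$. If $|S_j|\le n_jp/2$, this point lies in $[-p,p]$, so $\psi_j(v_j)\le\psi_j(w_j)$. If $|S_j|>n_jp/2$, then

$$\psi_j(v_j)-\psi_j(w_j)\le\frac{n_j}2\Big(w_j-\frac{2S_j}{n_j}\Big)^2\le\frac{8S_j^2}{n_j}\le\frac{32S_j^4}{n_j^3p^2}.$$

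The last bound does not depend on $v$. We have $\mathbb E[S_j^4\mid n_j]\le3n_j^2$, and the binomial count of a heavy cube satisfies $\mathbb E[1/(n_j+1)]\le1/K$. So the bound has expectation at most $192/(Kp^2)=192p^2$. This proves (11).

*Step 4: every near-minimizer is close to the table.* From now on let $v=\widetilde f-a$, which belongs to $V$. On a heavy cube $a_j=p$, so

$$n_j(\widetilde f_j-\bar Y_j)^2-n_j(a_j-\bar Y_j)^2=\tfrac12n_jv_j^2-\psi_j(v_j).$$

Lemma A.5, together with (7), (9) and (11), gives

$$\mathbb E\Big[\sum_{\mathcal J_+}n_j(\widetilde f_j-\bar Y_j)^2+\frac12\sum_{\mathcal J_-}n_jv_j^2\Big]\le Ck^5p^2N.$$

On light cubes use $v_j^2\le2(\widetilde f_j-\bar Y_j)^2+2(a_j-\bar Y_j)^2$ and (9) again. On empty cubes use $|v_j|\le C$ and $\mathbb P(n_j=0)\le p^3$. It follows that

$$\mathbb E\sum_j(n_j+1)v_j^2\le Ck^5p^2N. \tag{12}$$

*Step 5: the difference cannot cancel the bias.* By the Cauchy–Schwarz inequality and (12),

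$$\mathbb E\sum_{\mathcal J_-}|v_j|\le(Ck^5p^2N)^{1/2}(N/K)^{1/2}\le Ck^5p^3N.$$

By (7), (8) and (12),

$$\mathbb E|s^\top v|\le C(k^5pN)^{1/2}(k^5p^2N)^{1/2}=Ck^5p^{3/2}N.$$

Since $\sum_{\mathcal J_+}v_j=s^\top v+\sum_{\mathcal J_-}v_j$, these bounds and (10) give

$$\mathbb E\Big|\sum_{\mathcal J_+}(\widetilde f_j-2p)\Big|\le Ck^5p^{3/2}N.$$

The light cubes have equal mass, and at most $W$ of them are rough. So $|\mathcal J_+|\langle\widehat f_b\rangle_U$ differs from $\sum_{\mathcal J_+}\widetilde f_j$ by at most $2N/b+CW\le Cp^3N$. Dividing by $|\mathcal J_+|\ge N/2$ yields

$$\mathbb E\big|\langle\widehat f_b\rangle_U-2p\big|\le Ck^5p^{3/2}=Ck^52^{-k/2}\,p.$$

Fixing $k$ large proves (3).

By the triangle inequality, (3) also holds for $\overline f$. For any function $g$, Jensen's inequality gives $\|g-p\|^2\ge\mathbb P(X\in U)(\langle g\rangle_U-p)^2$. Apply this to $\mathbb E\widehat f_b$, whose average over $U$ is at least $1.99p$. Then apply it to $\overline f$, whose average over $U$ is at least $3p/2$ with probability at least $0.98$, by Markov's inequality. This proves (4). ∎

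**Proof of Theorem 4.2.** Keep $k$ and $C_0$ from the preceding proof, which applies to every adapted design with the prescribed masses. Choose disjoint open intervals $I_1,I_2,\ldots\subset(-1,0)$. We select $2=b_0<b_1<b_2<\cdots$ recursively. Stage $i\ge1$ consists of the $N_i$ cubes and masses constructed above for the sample size $b_i$ and the interval $I_i$. Write $D_i$ and $W_i$ for the values of $D$ and $W$ at $b_i$.

Take $b_i$ so large that C1 holds and

$$\frac{KN_i}{b_i}\le\frac{2^{-i}}{b_{i-1}},\qquad (1+N_1+\dots+N_{i-1})\,CW_i\log b_i+1\le\frac{D_i}{\sqrt{C_0}}, \tag{13}$$

where $C$ is the constant of Lemma A.3. The first inequality can be met because $D/b\to0$. The second can be met because $W\log b\le CD/L$ and $L\to\infty$.

On every cube of every stage, distribute the prescribed mass according to a measure from Lemma A.3 that is valid for all $b$. The total mass used is at most $1/2$. Put the rest on one more such measure inside $(0,1)^d$. The resulting design has atomless marginals, and hence a continuous distribution function.

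Consider a sample of size $b_i$. Condition on the component from which each observation is drawn. By subadditivity and Lemma A.3, the earlier stages and the component in $(0,1)^d$ have total expected gain at most $(1+N_1+\dots+N_{i-1})CW_i\log b_i$. The later stages receive at most $b_i\sum_{i'>i}2^{-i'}/b_{i'-1}\le1$ observations in expectation, so their expected gain is at most one. By (13), the design is adapted to stage $i$. Thus (3) and (4) hold at every $b_i$ with $i\ge1$. ∎

**Proof of Theorem 4.3.** The two middle inequalities follow from (2).

For the upper bound we use Theorem 11.4 of Györfi et al. (2002), in the following form. Suppose that $Y$ and all $g\in\mathcal F$ are bounded by $2M$, and that $\mathcal F$ has a $2/b$-cover of size $\mathcal N$ in empirical $L_1$ on every $b$ points. Then, for $u>0$, with probability at least $1-14\mathcal Ne^{-cbu}$, all $g\in\mathcal F$ satisfy

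$$\|g-f\|^2\le2\,\mathbb E_b\big[(g(X)-Y)^2-(f(X)-Y)^2\big]+u+C/b.$$

Lemma A.1(i) gives $\mathcal N\le e^{CD}$. Integrating over $u$ and using C2, we obtain

$$\mathbb E\|\widehat f_b-f\|^2\le2\inf_{g\in\mathcal F}\|g-f\|^2+CD/b. \tag{14}$$

Theorem 4.1 gives the lower bound $cD/b$. For the other term, take the uniform design and symmetric errors $\pm1/2$. Divide $[-1,1]^d$ into $m$ equal cubes, where $C_1D\le m\le2^dC_1D$ and $C_1\ge1$ is chosen below. In each cube place a rescaled copy $\varphi_j$ of one smooth bump, with height $cm^{-\xi/d}$. For small $c$, all the functions $f_s=\sum_js_j\varphi_j$ with $s_j=\pm1$ satisfy A2 and are bounded by $1/2$. Their common norm $\omega=\|f_s\|$ is a constant multiple of $m^{-\xi/d}$.

If $\omega^2\le D/b$, the bound already proved suffices. Otherwise, (14) with $g=0$ gives $\mathbb E\|\widehat f_b\|^2\le C\omega^2$ for every $s$, with $C$ independent of $C_1$. Also $1/b\le\omega^2/D$.

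Write $(\cdot,\cdot)$ for the inner product of $L_2(X)$. Bessel's inequality gives $\sum_j(\varphi_j,g)^2\le\omega^2\|g\|^2/m$. As in Step 1, we can therefore fix $s$ such that $|(f_s,g)|\le C\omega\sqrt{D/m}\,\|g\|$ for all $g$ in the net of Lemma A.1(ii). With $f=f_s$, it follows that

$$(f,\mathbb E\widehat f_b)\le C\omega^2/\sqrt{C_1}+2\omega/b\le\omega^2/2$$

for $C_1$ and $C_0$ large. Hence $(f,f-\mathbb E\widehat f_b)\ge\omega^2/2$, and so $\|f-\mathbb E\widehat f_b\|^2\ge\omega^2/4\ge cD^{-2\xi/d}$.

For architecture (1), $D/b=\Theta(b^{-\xi/(\xi+d)}\log^5b)$. The bound of Yang (2024) quoted in Section 4.2 gives $\mathcal E^2\le Cb^{-2\xi/(\xi+d)}$, which is of smaller order. ∎

**Proof of Theorem 4.4.** (i) Let $U'=\{x\in U:\mathbb E\widehat f_b(x)\ge3p/2\}$. By (3) and boundedness,

$$1.99p\le\langle\mathbb E\widehat f_b\rangle_U\le1.5p+2M\,\mathbb P(X\in U'\mid X\in U).$$

So $U'$ has design probability at least $cD/b$. For $x\in U'$, the bias of $\overline f(x)$ is at least $p/2$ and its variance is at most $4M^2/q$. Chebyshev's inequality gives the claim.

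(ii) We make a new choice of $k$, and write $p=2^{-k}$ for the constant $p'$ of the statement. Let $\ell=1$ and let the words be the multiples of $p^2$ in $[0,1]$, so that we may take $r=2k+1$. Use an adapted design with a density and with $\lambda_j=K=3k$ for all $j$. Let $a_j$ be $\bar Y_j$ rounded down to a multiple of $p^2$. For large $k$, Lemma A.5 gives

$$\mathbb E\sum_jn_j(\widetilde f_j-\bar Y_j)^2\le3kp^4N+p^3N\le2p^3N.$$

Suppose that $\widehat f_b>p/2$ somewhere on $Q_j$, and that $Q_j$ is not rough, is not empty and contains no response equal to one. Then $\widetilde f_j\ge p/2-2/b\ge p/4$, and so $n_j(\widetilde f_j-\bar Y_j)^2\ge p^2/16$. Adding the three excluded cases and using Markov's inequality,

$$\sum_j\mathbb P\Big(\max_{Q_j}\widehat f_b>p/2\Big)\le W+p^3N+3kpN+32pN\le CkpN.$$

Choose $k$ so that $Ckp\le\tau/4$. Then at least half of the cubes satisfy $\mathbb P(\max_{Q_j}\widehat f_b>p/2)\le\tau/2$. Their total mass is at least $3kN/(2b)\ge cD/b$, where $c$ now depends on $\tau$. At any point of these cubes, the number of networks exceeding $p/2$ is binomial with mean at most $\tau q/2$. By Chebyshev's inequality, it is less than $\tau q$ with probability at least $1-2/(\tau q)$. ∎
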